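# The price of finite skip: Optimal scheduling between FCFS and SRPT

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite-skip scheduler may serve only the $n$ oldest jobs in the system, called the front. Grosof, Harchol-Balter and Scheller-Wolf showed that, for fixed $n$ and bounded expected remaining size, every work-conserving, non-idling scheduler of this kind has the heavy-traffic mean response time of the M/G/1/FCFS. We determine the best performance that a front of size $n$ allows.

For one preemptive server with known job sizes, the problem has an exact solution. On every arrival sequence, a job's optimal wait to enter the front equals the work it would find in an unrestricted SRPT queue, less the $n-1$ largest jobs. For the M/G/1 this gives a formula for the optimal mean response time at every $n$, every load $\rho<1$ and every job size distribution. The formula is a lower bound for all finite-skip multiserver models of the same capacity.

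In heavy traffic there is a phase transition. For regularly varying sizes of index $\alpha>2$, the front needed to match SRPT has size $(1-\rho)^{-(\alpha-2)/(\alpha-1)+o(1)}$. For $1<\alpha<2$ it has size $(\kappa_\alpha+o(1))\log\frac1{1-\rho}$, with $\kappa_\alpha$ explicit. If sizes have a finite moment of order above one, any preemptive multiserver system that can be filled from any $k$ jobs attains the single-server optimum, up to additive $O(\log\frac1{1-\rho})$ terms in front size and mean response time.

## 1 Introduction

Here are three rules for which jobs a queue may work on.

- **First-Come-First-Served (FCFS):** Only the oldest job is eligible. Mean response time is given by the Pollaczek–Khinchine formula, and is infinite if job sizes have infinite variance.
- **Unrestricted scheduling:** Every job is eligible. Shortest-Remaining-Processing-Time (SRPT) is optimal [2], and its mean response time is known exactly [4].
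- **Finite skip:** The $n$ oldest jobs, called the *front*, are eligible. This describes the M/G/k/FCFS, a system that admits jobs in order up to a concurrency limit, and a scheduler that scans its queue only to a fixed depth.

The work-conserving finite-skip (WCFS) framework of Grosof, Harchol-Balter and Scheller-Wolf [1] shows that the third rule resembles the first. Their bounds place every WCFS model within an additive constant of the M/G/1/FCFS. That constant grows with $n$, and it is infinite for Pareto sizes and for unbounded known sizes. Yet a large enough front should behave like the second rule. This leaves a basic question open:

> *What is the best mean response time that a front of size $n$ allows, and how large must the front be to match SRPT?*

A direct analysis looks difficult, because the system alternates between an open queue and a saturated one, and its state includes $n$ remaining sizes. We avoid it. The optimal performance for all $n$ can be read from a single SRPT queue with no skip limit.

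**Theorem 1 (abridged).** *In the preemptive M/G/1 with known sizes, the optimal mean response time with front size $n$ is*

$$E[T_n]=E[T^{SRPT}]+\int_0^\infty P(S\le x)\,E[(N_x-n+1)^+]\,dx,$$

*where $S$ is a job size and $N_x$ is the number of jobs of remaining size above $x$ in the stationary M/G/1/SRPT. The generating function of $N_x$ is explicit.*

We use this formula to follow the passage from FCFS to SRPT as $\rho\to1$. For exponential sizes, no front of size $o\big(1/((1-\rho)\log\frac1{1-\rho})\big)$ improves on FCFS to first order. For Pareto sizes of index $3/2$, where FCFS has infinite mean response time, a front of about $3.2\log\frac1{1-\rho}$ jobs matches SRPT.

Our contributions are as follows.

- We define Front-SRPT and a multiserver counterpart, Front-Filling (Section 3).
- We prove that Front-SRPT is optimal on every sample path, and we compute its mean response time (Theorem 1).
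- We find the limiting tradeoff curve for rapidly varying sizes and for regularly varying sizes with $\alpha>2$ (Theorem 2).
- We find the sharp logarithmic front size for regularly varying sizes with $1<\alpha<2$ (Theorem 3).
- We carry the optimum to the multiserver models of [1], up to logarithmic terms, given a moment of order above one (Theorem 4).
- We find the heavy-traffic tradeoff for one server with unknown sizes and bounded expected remaining size (Appendix A).

## 2 The Finite-Skip Framework

### 2.1 Finite skip

Jobs $1,2,\dots$ arrive to an empty system at times $A_1<A_2<\cdots$ and have positive sizes $S_1,S_2,\dots$. The total service rate is at most 1, and preemption is free. A policy has *front size* $n$ if it serves only the $n$ oldest jobs present. The other jobs form the *queue*.

Job $m$ enters the front at time $\tau_m$, and its *queueing time* is $T_Q(m)=\tau_m-A_m$. Let $N^\pi(t)$ be the number of jobs present under policy $\pi$. Except in Appendix A, policies may use job sizes.

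In stochastic statements, arrivals are Poisson with rate $\lambda$, sizes are i.i.d. copies of $S$, and $\rho=\lambda E[S]<1$. Following Little's law, we set

$$E[T^\pi]=\limsup_{t\to\infty}\frac1{\lambda t}\int_0^tE[N^\pi(s)]\,ds .$$

Heavy traffic means $\rho\to1$ with $S$ fixed.

### 2.2 Examples and non-examples

Every WCFS model of [1] fits this definition. So do finite-skip policies that waste capacity, such as multiserver-job FCFS, and finite-skip policies that know future arrivals. SRPT and Processor Sharing do not fit it for any finite $n$.

### 2.3 Trimmed work

For a finite list $R$ of remaining sizes and an integer $l\ge0$, the *trimmed work* $D_l(R)$ is the total left after deleting the $l$ largest entries. It is zero if $R$ has at most $l$ entries. Setting $D_{-1}=\infty$, we have

$$D_l(R\cup\{s\})=\min\{D_l(R)+s,\ D_{l-1}(R)\},\tag{1}$$

because the new entry is either kept or deleted.

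Service reduces $D_l$ at rate at most 1. The rate is exactly 1 when the full capacity goes to jobs other than the $l$ largest.

### 2.4 Work, number and tails

Write $\epsilon=1-\rho$, $\bar F(x)=1-F(x)=P(S>x)$ and $G(x)=E[(S-x)^+]$. Let

$$u(x)=\epsilon+\lambda E[S;S>x],\qquad v(x)=\epsilon+\lambda G(x).$$

The following quantities always refer to **unrestricted single-server SRPT**, and are stationary when no time is shown:

- $N$ is the number of jobs, and $N_x$ is the number with remaining size above $x$.
- $W$ is the total work, and $W_x$ is the work in jobs of remaining size at most $x$.
- $D_l$ is the trimmed work, so that $D_l=\int_0^\infty(N_x-l)^+dx$.

For $\rho>1/2$, define the *cutoff* $c$ by $\lambda G(c)=\epsilon$. If $E[S^2]<\infty$, set

$$w=E[W]=\frac{\lambda E[S^2]}{2\epsilon},\qquad n^*=\frac wc.$$

In that case $\epsilon c\to0$, so $n^*\to\infty$.

Let $s_{\max}\le\infty$ be the supremum of the support of $S$. We call $S$ *rapidly varying* if $\bar F(tx)/\bar F(x)\to0$ as $x\uparrow s_{\max}$, for every $t>1$. This covers bounded, phase-type, Weibull and lognormal sizes. We call $S$ *regularly varying of index $\alpha$* if the ratio tends to $t^{-\alpha}$ as $x\to\infty$.

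Logarithms are natural, and $C$ denotes constants that do not depend on $\rho$ or $n$.

## 3 Important Finite-Skip Policies

### 3.1 Front-SRPT

Front-SRPT serves, at rate 1, the job of least remaining size in the front. It is a WCFS policy in which a job's class is its size, and it appears as an example in [1, Section 2.3]. Its busy periods are those of the M/G/1, so it has a steady state. We write $T_n$ for its response time with front size $n$. Thus $T_1=T^{FCFS}$.

### 3.2 Front-Filling

Call a preemptive multiserver system *$k$-fillable* if:

1. given any $k$ jobs, it can serve some of them at total rate 1; and
2. job $m$, when served alone, runs at a rate $b_m\in[b,1]$, where $b>0$ and the pairs $(S_m,b_m)$ are i.i.d.

The heterogeneous M/G/k and the threshold parallelism model of [1] are $k$-fillable. So is the multiserver-job model when all server needs divide $k$, by the DivisorFilling construction of [1].

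Front-Filling has a threshold $y$. A job is *large* while its remaining size $r$ exceeds $y$. Its *virtual* remaining size is $\min(r,y)+(r-y)^+/b_m$. The policy acts as follows.

- If the front has at least $k$ jobs that are not large, it serves from the $k$ smallest at total rate 1.
- Otherwise, if the front has a large job, it serves alone the large job of least virtual remaining size.
- Otherwise, it serves the smallest job alone.

In the first two cases, virtual work falls at rate 1. The second case may leave servers idle, so Front-Filling is finite-skip but need not be work conserving.

## 4 Prior Work

### 4.1 Finite skip and limited reordering

The lower bound of [1] is $E[T^\pi]\ge E[T^{FCFS}]-(n-1)\,\mathrm{rem}_{\sup}$, where $\mathrm{rem}_{\sup}$ is the supremum of expected remaining size. For known sizes, $\mathrm{rem}_{\sup}=s_{\max}$. Theorem 1 replaces this bound by the exact optimum.

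The closest earlier tradeoff is that of Zhang and Zwart [12] for Limited Processor Sharing. They analyze one policy with a limit of order $1/\epsilon$ and obtain an exponential interpolation between FCFS and Processor Sharing. Theorems 2(a) and 5 have the same shape, but concern the optimum over policies.

The front constraint also appears in the worst-case theory of sorting buffers [13]. Nudge policies use limited reordering to improve the tail of FCFS [14]. To our knowledge, the optimal mean response time under a front constraint was not previously known for general job sizes and any $n\ge2$.

### 4.2 SRPT

Schrage [2] and Smith [3] proved that SRPT minimizes the number of jobs at all times. Comparing sums of ordered remaining sizes is a standard device in such proofs. Our recursion for trimmed work is a time-reversed form of the dynamic program for late jobs of Lawler and Moore [5]. The new observation is that a front of size $n$ leaves the first $n$ levels of this recursion unchanged.

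Schassberger [6] characterized the stationary state of the M/G/1/SRPT. We claim no novelty for the transform in Lemma 2, and derive it only to have the form we need.

Lin, Wierman and Zwart [7] found the heavy-traffic growth of $E[T^{SRPT}]$. It is $\Theta(\log\frac1\epsilon)$ for regularly varying sizes with $1<\alpha<2$. Process limits show that SRPT's work concentrates at one size for light tails [8] and spreads over a range of sizes for regularly varying tails of finite variance [9]. This distinction underlies the two curves in Theorem 2.

### 4.3 Multiserver scheduling

Variants of SRPT are heavy-traffic optimal, under suitable assumptions, in the M/G/k [10] and the multiserver-job model [11]. Xie et al. [15] obtain optimality in a class of generalized switches. All of these policies skip without limit. The loss of $O(k)$ jobs per size scale in our Lemma 5 follows an idea of Leonardi and Raz [16].

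## 5 Theorems and Proofs

For $x,z>0$, let $\gamma=\gamma(x,z)$ be the smallest real root of

$$\gamma=\lambda(z-1)\bar F(x)+\lambda E[e^{\gamma S}-1;S\le x].\tag{2}$$

For $z<1$ this root exists and is nonpositive. Define

$$\eta(x,z)=1-\lambda\int_0^xe^{\gamma(x,z)t}\bar F(t)\,dt.$$

**Theorem 1 (Exact optimum).** *On every arrival sequence, Front-SRPT minimizes the number of jobs present at all times, among all policies with front size $n$. In the M/G/1, for every $S$, $\rho<1$ and $n\ge1$,*

$$E[T_n]=E[D_{n-1}]+\frac{E[\min(N,n)]}{\lambda}=E[T^{SRPT}]+\int_0^\infty F(x)\,E[(N_x-n+1)^+]\,dx,\tag{3}$$

*where the value may be infinite. For $x>0$ and $0<z<1$,*

$$H(x,z):=E[z^{N_x}]=\frac{\epsilon}{\eta(x,z)}\exp\left(z\int_x^\infty\frac{\lambda\bar F(y)}{\eta(y,z)}\,dy\right).\tag{4}$$

**Theorem 2 (Finite variance).** *Let $\rho\to1$. In (a) and (b), suppose that $n/n^*\to\theta\in[0,\infty)$.*

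*(a) If $S$ is rapidly varying, then*

$$\frac{E[T_n]}{E[T^{FCFS}]}\to e^{-\theta}+(1-e^{-\theta})\frac{E[S]}{s_{\max}}.$$

*(b) If $S$ is regularly varying of index $\alpha>2$, the ratio tends to $\Phi_\alpha(\theta)$. The function $\Phi_\alpha$ is continuous, decreases from 1 to 0, and is determined by (11) and (12) below.*

*(c) For either kind of $S$, there is a constant $C$ such that $E[T_n]-E[T^{SRPT}]\to0$ whenever $n\ge Cn^*\log\frac1\epsilon$.*

For $1<\alpha<2$, define

$$\zeta(g)=\sum_{j\ge0}\frac{\alpha}{\alpha-j}\,\frac{g^j}{j!}.$$

This function is strictly concave on $[0,\infty)$, with $\zeta(0)=1<\zeta'(0)$, and it peaks at some $g_{\max}>0$. Hence there is a unique $g_\alpha\in(0,g_{\max})$ with $\zeta'(g_\alpha)=\zeta(g_\alpha)$. Set

$$z_\alpha=\zeta(g_\alpha)>1,\qquad\kappa_\alpha=\frac1{(\alpha-1)\log z_\alpha}.$$

**Theorem 3 (Infinite variance).** *Let $S$ be regularly varying of index $\alpha\in(1,2)$. Let $\rho\to1$ with $n/\log\frac1\epsilon\to\kappa\in(0,\infty)$.*

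*(a) If $\kappa<\kappa_\alpha$, then $E[T_n]=\epsilon^{-1/(\alpha-1)+o(1)}\,z_\alpha^{-n}$, which grows as a positive power of $1/\epsilon$.*

*(b) If $\kappa>\kappa_\alpha$, then $E[T_n]=E[T^{SRPT}]+O(1)$.*

**Theorem 4 (Multiserver systems).** *Fix a $k$-fillable system with $E[S^\beta]<\infty$ for some $\beta>1$. There is a constant $C$ with the following property. For all $\rho$ close enough to 1 and all $n\ge1$, Front-Filling, with a suitable threshold and a front size at most $n+C\log\frac1\epsilon$, has*

$$E[T]\le E[T_n]+C\log\tfrac1\epsilon .$$

### 5.1 Outline of the proofs

Lemma 1 reduces the finite-skip problem to unrestricted SRPT, and Lemma 2 computes the law of $N_x$. Together they prove Theorem 1. Lemma 3 bounds the moments of trimmed work. Theorem 2 describes the typical behavior of $N_x$, whereas Theorem 3 depends on its large deviations, which Lemma 4 supplies. Lemma 5 extends the argument of Lemma 1 to many servers.

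We use four classical facts about the M/G/1.

- **(F1)** If $E[S^2]<\infty$, then $W/w$ converges in distribution to $\mathrm{Exp}(1)$ as $\rho\to1$ [17]. Its mean is 1, so it is uniformly integrable.
- **(F2)** Under SRPT, $E[W_x]=\lambda E[\min(S,x)^2]/(2u(x))$ [4].
- **(F3)** Consider a busy period started by work $t$ and fed only by arrivals of size at most $x$. Let $K$ count the larger arrivals during it. Then $E[z^K]=e^{\gamma(x,z)t}$ whenever (2) has a root. This is the busy-period transform [17].
- **(F4)** Under preemptive Last-Come-First-Served (PLCFS), the stationary number of jobs is at least $j$ with probability $\rho^j$. Given that number, the remaining sizes are i.i.d. with tail $G(x)/E[S]$ [18].

We also use Karamata's theorem and Potter's bounds [19]. In particular, for regularly varying $S$ of index $\alpha>1$, as $x\to\infty$,

$$G(x)\sim\frac{x\bar F(x)}{\alpha-1},\qquad E[S;S>x]\sim\alpha G(x),\qquad E[S^j;S\le x]\sim\frac{\alpha\,x^j\bar F(x)}{j-\alpha}\quad(j>\alpha).\tag{5}$$

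### 5.2 Lemma 1: Queueing time and trimmed work

**Lemma 1.** *Fix an arrival sequence. Every policy $\pi$ with front size $n$ satisfies, for all $m$ and $t$,*

$$T_Q^\pi(m)\ge D_{n-1}(A_m^-),\qquad\min(N^\pi(t),n)\ge\min(N(t),n).$$

*Front-SRPT attains equality in both. Moreover, for every $l$, the trimmed work of any unrestricted policy at time $A_m^-$ is at least $D_l(A_m^-)$.*

*Proof.* For SRPT, put $e_l(m)=A_m+D_l(A_m^-)$ and $e_l^+(m)=A_m+D_l(A_m)$. Between arrivals, $D_l$ falls at rate 1 until it reaches zero. With (1), this gives $e_l(1)=A_1$ and

$$e_l^+(m)=\min\{e_l(m)+S_m,\ e_{l-1}(m)\},\qquad e_l(m+1)=\max\{A_{m+1},\ e_l^+(m)\}.\tag{6}$$

We observe $\pi$ at the times when jobs enter the front. Let $f_l(m,t)$ be $t$ plus the $l$-trimmed work of jobs $1,\dots,m$ at time $t$ under $\pi$. Put

$$f_l(m)=f_l(m-1,\tau_m),\qquad f_l^+(m)=f_l(m,\tau_m).$$

Job $m$ receives no service before $\tau_m$. So (1) shows that $f$ satisfies the first equation in (6).

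*Lower bounds.* The function $f_l(m,t)$ is nondecreasing in $t$ and is at least $t$. Therefore

$$f_l(m+1)\ge\max\{A_{m+1},f_l^+(m)\}.$$

By induction on $m$, we get $f_l\ge e_l$ and $f_l^+\ge e_l^+$ for every $l$. An unrestricted policy has $\tau_m=A_m$, so this proves the last claim.

At time $\tau_m$, at most $n-1$ earlier jobs remain. Hence $\tau_m=f_{n-1}(m)\ge e_{n-1}(m)$, which is the first inequality.

Now take $t\in[A_m,A_{m+1})$ and $l\le n-1$. Under SRPT, $N(t)\le l$ if and only if $t\ge e_l^+(m)$. If $N^\pi(t)\le l$, then job $m$ has entered the front, and

$$t=f_l(m,t)\ge f_l^+(m)\ge e_l^+(m).$$

So $N(t)\le l$, which proves the second inequality.

*Equality.* Let $\pi$ be Front-SRPT and let $l\le n-1$. During $[\tau_m,\tau_{m+1})$, the front consists of the unfinished jobs among $1,\dots,m$. Its trimmed work falls at rate 1 until it reaches zero. Thus

$$f_l(m+1)=\max\{\tau_{m+1},f_l^+(m)\}.$$

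If $\tau_{m+1}>f_l^+(m)$, the front had a free place before time $\tau_{m+1}$, which forces $\tau_{m+1}=A_{m+1}$. So in all cases $f_l(m+1)=\max\{A_{m+1},f_l^+(m)\}$.

Levels $0,\dots,n-1$ of (6) involve no higher level. Hence $f_l=e_l$ and $f_l^+=e_l^+$ on these levels, and in particular $\tau_m=e_{n-1}(m)$. Finally, suppose $t\in[A_m,A_{m+1})$ and $N(t)\le l$. Then $t\ge f_l^+(m)\ge\tau_m$, so the front's trimmed work has drained and $N^\pi(t)\le l$. ∎

### 5.3 Lemma 2: The law of $N_x$

**Lemma 2.** *For $j\ge0$,*

$$P(N=j+1)=\lambda\int_0^\infty\bar F(x)P(N_x=j)\,dx.\tag{7}$$

*Equation (4) holds for $0<z<1$. It also holds for $z>1$, provided that for every $y\ge x$, equation (2) has a root at $y$ and $\eta(y,z)>0$.*

*Proof.* An *$x$-crossing* is a moment at which the job in service falls from above $x$ to remaining size $x$. All other jobs then have remaining size above $x$.

The count $N_x$ rises by one at arrivals larger than $x$, and falls by one at $x$-crossings. Upward and downward transitions balance, and Poisson arrivals see time averages (PASTA). So $x$-crossings with $j$ other jobs present occur at rate $\lambda\bar F(x)P(N_x=j)$.

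The job in service moves through sizes at unit speed. Therefore

$$P(N=j+1,\ \text{least remaining size}\in dx)=\lambda\bar F(x)P(N_x=j)\,dx.$$

Integrating gives (7). For $0<z<1$, it also shows that $J(x):=E[z^N;W_x=0]$ satisfies

$$J(x)=\epsilon+z\int_x^\infty\lambda\bar F(y)H(y,z)\,dy.\tag{8}$$

Next, apply rate conservation [20] to the bounded process $Y=z^{N_x}e^{\gamma W_x}$. It changes in three ways.

- Arrivals change it at expected rate $\gamma Y$, by (2).
- Service changes it at rate $-\gamma Y$ while $W_x>0$.
- An $x$-crossing with $j$ other jobs changes it by $z^j(e^{\gamma x}-z)$.

The mean rates sum to zero, so $\gamma J(x)=\lambda\bar F(x)(z-e^{\gamma x})H(x,z)$. Also, $E[e^{\gamma\min(S,x)}-1]=\gamma\int_0^xe^{\gamma t}\bar F(t)\,dt$, so (2) can be rewritten as

$$\gamma\,\eta(x,z)=\lambda\bar F(x)(z-e^{\gamma x}).\tag{9}$$

If $\bar F(x)>0$, then $\gamma\ne0$, and we conclude that $J=\eta H$. If $\bar F(x)=0$, the same holds because $J=\eta=\epsilon$ and $H=1$.

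Equation (8) is now a linear integral equation for $J$. Its kernel $z\lambda\bar F/\eta$ is integrable because $\eta\ge\epsilon$. Its solution is $J(x)=\epsilon\exp(z\int_x^\infty\lambda\bar F/\eta)$, which gives (4).

By (F3), $1-\eta(y,z)$ is a power series in $z$ with nonnegative coefficients. Expanding $1/\eta$ and the exponential shows that the right side of (4) is such a series as well. The two sides of (4) agree on $(0,1)$, so their coefficients agree. Tonelli's theorem and (F3) then give (4) for $z>1$ under the stated conditions. ∎

### 5.4 Lemma 3: Moments of trimmed work

**Lemma 3.** *We have $P(N\ge j)\le\rho^j$. With $q(x)=\lambda G(x)/\epsilon$, for each $p\ge1$ there is a constant $C_p$, depending only on $p$, such that*

$$\|D_{n-1}\|_p\le C_p\int_0^\infty\Big(\frac{q(x)}{1+q(x)}\Big)^{n/p}(1+q(x))\,dx.$$

*Proof.* By Lemma 1 and PASTA, $D_l$ is stochastically at most the trimmed work under PLCFS. Since $N\ge j$ exactly when $D_{j-1}>0$, the first claim follows from (F4).

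By (F4), the number $\tilde N_x$ of PLCFS jobs with remaining size above $x$ satisfies $P(\tilde N_x\ge j)=(q/(1+q))^j$. Given $\tilde N_x\ge n$, the variable $\tilde N_x-n+1$ is geometric with mean $1+q$. Apply Minkowski's inequality to $\int(\tilde N_x-n+1)^+dx$. ∎

### 5.5 Proof of Theorem 1

The number of jobs in the front is $\min(N^\pi(t),n)$, and the number in the queue is $\#\{m:A_m\le t<\tau_m\}$. By Lemma 1, Front-SRPT minimizes both.

Its mean queueing time is $E[D_{n-1}]$ by PASTA. Its mean time in the front is $E[\min(N,n)]/\lambda$ by Little's law. This proves the first equality in (3).

Lemma 3 shows that $E[N]=\lambda E[T^{SRPT}]$ is finite. By (7),

$$E[\min(N,n)]=E[N]-\lambda\int_0^\infty\bar F(x)\,E[(N_x-n+1)^+]\,dx.$$

Since $D_{n-1}=\int(N_x-n+1)^+dx$, the second equality follows. Lemma 2 gives (4). ∎

**Corollary 1.** *At any load $\rho\in(0,1)$, some policy with front size $n$ has finite mean response time if and only if $\int_0^\infty G(x)^n\,dx<\infty$.*

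*Proof.* Sufficiency follows from (3) and Lemma 3 with $p=1$. For necessity, a job that arrived $t$ time units ago with size above $x+t$ is counted in $N_x$. So $N_x$ dominates a Poisson variable of mean $\lambda G(x)\le1$. Hence $E[D_{n-1}]\ge\int(\lambda G(x))^n/(e\,n!)\,dx$. ∎

### 5.6 Proof of Theorem 2

Note that $E[T^{FCFS}]\sim w$. The work in the $n-1$ largest jobs is $W-D_{n-1}$. For any $x,x'>0$,

$$\min\{(n-1)x,W\}-W_x\ \le\ W-D_{n-1}\ \le\ \min\{(n-1)x',W\}+(W-W_{x'}).\tag{10}$$

If $S$ is unbounded, then $c\to\infty$, so $n=o(w)$ in (a) and (b). The front term in (3) is then negligible.

**Part (a).** Take $x=(1-\delta)c$ and $x'=(1+\delta)c$. Rapid variation gives

$$u(x)/\epsilon\ge G(x)/G(c)\to\infty,\qquad E[S;S>x']\le C_\delta\,G((1+\delta/2)c)=o(\epsilon).$$

By (F2), both $E[W_x]$ and $E[W-W_{x'}]$ are $o(w)$. Take expectations in (10), use (F1), and let $\delta\to0$. This gives $E[D_{n-1}]/w\to e^{-\theta}$, which settles the unbounded case.

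For bounded $S$, use the identity $N=\int_0^\infty W_x\,x^{-2}dx$ of [9, 21], which holds job by job. By (F2) and dominated convergence, $E[N]/w\to1/s_{\max}$. Since $N\ge W/s_{\max}$, we get $E|N-W/s_{\max}|=o(w)$. As $c\to s_{\max}$, fact (F1) gives

$$\frac{E[\min(N,n)]}{\lambda w}\to(1-e^{-\theta})\frac{E[S]}{s_{\max}}.$$

**Part (b).** Fix $\xi,s>0$. Put $x=c\xi$, $z=e^{-s/n^*}$ and $\gamma=-\phi/w$. Equation (2) becomes

$$\frac w\epsilon\lambda\bar F(x)(1-z)=\phi\,\frac{u(x)}\epsilon+\frac w\epsilon\lambda E[e^{\gamma S}-1-\gamma S;S\le x].$$

By (5), the left side tends to $s(\alpha-1)\xi^{-\alpha}$, and $u(x)/\epsilon\to1+\alpha\xi^{1-\alpha}$. The last term is nonnegative, so $\phi$ is bounded and $\gamma\to0$. That term is therefore $\phi^2(1+o(1))$, by dominated convergence. Hence $\phi$ tends to the positive root $\phi(\xi,s)$ of

$$\phi^2+(1+\alpha\xi^{1-\alpha})\phi=s(\alpha-1)\xi^{-\alpha}.$$

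Similarly, $\eta=v(x)+\lambda\int_0^x(1-e^{\gamma t})\bar F(t)\,dt$ gives

$$\eta/\epsilon\to\chi(\xi,s):=1+\xi^{1-\alpha}+\phi(\xi,s).$$

The bound $\eta\ge\epsilon$ and Potter's bounds justify passing to the limit in (4):

$$H(c\xi,e^{-s/n^*})\to h(\xi,s):=\frac1{\chi(\xi,s)}\exp\left(\int_\xi^\infty\frac{(\alpha-1)t^{-\alpha}}{\chi(t,s)}\,dt\right).\tag{11}$$

Since $h(\xi,0^+)=1$, the variable $N_{c\xi}/n^*$ converges in distribution to some $Z_\xi$ with Laplace transform $h(\xi,\cdot)$. Now

$$\frac{E[W-D_{n-1}]}w=\int_0^\infty\frac{E[\min(N_{c\xi},n-1)]}{n^*}\,d\xi .$$

The integrand is bounded. The part with $\xi>K$ is at most $E[W-W_{Kc}]/w$, whose limit is at most $\alpha K^{1-\alpha}$ by (F2). Therefore

$$\frac{E[D_{n-1}]}w\to\Phi_\alpha(\theta):=1-\int_0^\infty E[\min(Z_\xi,\theta)]\,d\xi .$$

This function is continuous and nonincreasing, with $\Phi_\alpha(0)=1$. Taking Laplace transforms in $\theta$ gives

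$$\int_0^\infty e^{-s\theta}(1-\Phi_\alpha(\theta))\,d\theta=\frac1{s^2}\int_0^\infty(1-h(\xi,s))\,d\xi.\tag{12}$$

Finally, (10) gives $\Phi_\alpha(\theta)\le e^{-\theta\xi}+(1+\alpha\xi^{1-\alpha})^{-1}$ for every $\xi$. So $\Phi_\alpha(\theta)\to0$ as $\theta\to\infty$.

**Part (c).** We first show that

$$\frac{\lambda\bar F(y)}{u(y)v(y)}\le\frac C{\epsilon c}\quad\text{for all }y>0.\tag{13}$$

In both cases there is $y_0\in(0,s_{\max})$ with $G(2y)\le G(y)/2$ for $y\ge y_0$. Iterating gives $yG(y)\ge cG(c)/2$ for $y_0\le y\le c$. Together with $v\ge\epsilon$, this shows that $yv(y)\ge\epsilon c/2$ for all $y\ge y_0$. Since $u(y)\ge\lambda y\bar F(y)$, inequality (13) follows for these $y$. For $y<y_0$ its left side is bounded, while $\epsilon c\to0$.

Let $\sigma^2=\lambda E[S^2]$, $z=1+\delta\epsilon c$ and $\gamma_0=2(z-1)\lambda\bar F(y)/u(y)$. By (13), a small fixed $\delta$ ensures that, for all $y$,

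$$y\gamma_0\le1,\qquad\gamma_0\sigma^2\le v(y)/2\le u(y)/2.$$

We have $e^t-1\le t+t^2\le2t$ on $[0,1]$. So at $\gamma_0$, the right side of (2) is at most

$$\gamma_0u/2+\gamma_0(1-u)+\gamma_0^2\sigma^2\le\gamma_0.$$

Hence $0\le\gamma(y,z)\le\gamma_0$, and $\eta\ge v-\gamma_0\sigma^2\ge v/2$. Also $\int_0^\infty\lambda\bar F/v=\log\frac1\epsilon$. Lemma 2, with $x\downarrow0$, now gives $E[z^N]\le2\epsilon^{-4}$.

The quantity $z-1$ is of order $1/n^*$. So for $n\ge Cn^*\log\frac1\epsilon$ with $C$ large, $P(N\ge n)\le\epsilon^4$. Lemma 3 gives $\|D_{n-1}\|_2\le C_2\int q=C_2w$. By (3) and the Cauchy–Schwarz inequality,

$$0\le E[T_n]-E[T^{SRPT}]\le E[D_{n-1};N\ge n]\le C_2w\epsilon^2\to0.\qquad∎$$

### 5.7 Lemma 4: Exponential moments under infinite variance

When $\alpha<2$, all scales of job size below $c$ contribute comparably to $N$. The next lemma makes this precise.

**Lemma 4.** *Let $S$ be regularly varying of index $\alpha\in(1,2)$. Fix $g_0\in(0,g_{\max})$, and put $z=\zeta(g_0)$ and $\Lambda=\alpha\zeta(g_0)/\zeta'(g_0)$.*

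*(i) For every $\delta>0$ there are $y_0$ and $C$ such that $H(x,z)\le C(c/x)^{\Lambda-\alpha+1+\delta}$ for $y_0\le x\le c$.*

*(ii) For fixed $a\in(0,1)$, $H(c^{1-a},z)=c^{a(\Lambda-\alpha+1)+o(1)}$ as $\rho\to1$.*

*Proof.* Comparing coefficients gives $g\zeta'(g)=\alpha(\zeta(g)-e^g)$. Hence $z>e^{g_0}$ and $\Lambda=zg_0/(z-e^{g_0})$.

Substituting $\gamma=g/y$ turns (2), at level $y$, into $z=\zeta_y(g)+g\,d(y)$, where

$$d(y)=\frac{G(c)}{y\bar F(y)},\qquad\zeta_y(g)=1+g\,\frac{E[S;S>y]}{y\bar F(y)}-\sum_{j\ge2}\frac{g^j}{j!}\,\frac{E[S^j;S\le y]}{y^j\bar F(y)}.$$

The function $\zeta_y$ is concave and does not depend on $\rho$. The moment ratios in the sum decrease in $j$. So (5) shows that $\zeta_y\to\zeta$ locally uniformly as $y\to\infty$.

Choose $g_1\in(g_0,g_{\max})$ so close to $g_0$ that $e^{g_1}<z$ and $zg_1/(z-e^{g_1})\le\Lambda+\delta/2$. Take $y_0$ such that $\zeta_y(g_1)>z$ for all $y\ge y_0$. For such $y$, the smallest root $g=g(y)$ lies in $(0,g_1)$. By concavity $\zeta_y(g)\ge1$, so $g\,d(y)\le z-1$. Equation (9) now gives

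$$\eta(y,z)=\epsilon\,\frac{z-e^g}{g\,d(y)}\ge\epsilon\,\frac{z-e^{g_1}}{z-1}>0.$$

Thus Lemma 2 applies. Write $\Lambda(y)=zg/(z-e^g)$, which is at most $\Lambda+\delta/2$. Equation (4) reads

$$H(x,z)=\frac{d(x)\Lambda(x)}z\exp\left(\int_x^c\frac{\Lambda(y)}y\,dy+I\right),\qquad I=z\int_c^\infty\frac{\lambda\bar F(y)}{\eta(y,z)}\,dy.$$

The lower bound on $\eta$ and the relation $\lambda G(c)=\epsilon$ give $0\le I\le C$. By (5) and Potter's bounds, $d(x)\le C(x/c)^{\alpha-1-\delta/2}$ for $y_0\le x\le c$. This proves (i), and hence the upper bound in (ii).

For the lower bound, take any $\delta'\in(0,a)$. On $[c^{1-a},c^{1-\delta'}]$ we have $d\to0$ uniformly. So $g(y)\to g_0$ and $\Lambda(y)\to\Lambda$ uniformly there. Moreover, $d(c^{1-a})=c^{-a(\alpha-1)+o(1)}$. Keep only this range of the integral, and let $\delta'\to0$. ∎

### 5.8 Proof of Theorem 3

By (5), $c=\epsilon^{-1/(\alpha-1)+o(1)}$. Put $s=\log z_\alpha$ and $\nu=\kappa(\alpha-1)$. Then $n\sim\nu\log c$, and $\kappa<\kappa_\alpha$ exactly when $s\nu<1$. At $g_0=g_\alpha$, Lemma 4 has $\Lambda=\alpha$.

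**Upper bound.** We split $E[D_{n-1}]=\int E[(N_x-n+1)^+]\,dx$ into three ranges, and use $(N_x-n+1)^+\le Cz_\alpha^{N_x-n}$.

- On $[y_0,c]$, Lemma 4(i) bounds the integral by $Cc^{1+\delta}z_\alpha^{-n}$.
- On $[0,y_0]$, the integral is at most $y_0E[(N_{y_0}-n+1)^+]+E[W_{y_0}]$. By Lemma 4(i) and (F2), this is at most $Cc^{1+\delta}z_\alpha^{-n}+C$.
- On $[c,\infty)$, it is at most $E[D_{n-1};N_c\ge n]\le\|D_{n-1}\|_p\,(Cz_\alpha^{-n})^{1-1/p}$, by Hölder's inequality and Lemma 4(i).

Once $n\ge2p/(\alpha-1)$, Lemma 3 and Karamata's theorem give

$$\|D_{n-1}\|_p\le C_p\int_0^c(1+q)\,dx+2C_p\int_c^\infty q^{2/(\alpha-1)}\,dx=O(c).$$

Taking $\delta$ small and $p$ large, we conclude that for every $\delta'>0$,

$$E[D_{n-1}]=O(c^{1-s\nu+\delta'}+1).$$

If $s\nu>1$, this is $O(1)$ for small $\delta'$, and (b) follows from (3). If $s\nu<1$, it gives the upper bound in (a), because the front term in (3) is at most $n/\lambda=O(\log c)$.

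**Lower bound.** Suppose $s\nu<1$. Define $\ell$ by

$$\ell(\log\zeta(g))=\alpha\zeta(g)/\zeta'(g)-\alpha+1,\qquad0<g<g_{\max}.$$

The function $\ell$ is smooth, with $\ell(0^+)=0$ and $\ell(s)=1$. By Lemma 4(ii), it is a limit of scaled logarithmic moment generating functions, so it is convex. Hence $\ell'(s)\ge1/s>\nu$.

For small $\delta>0$, choose $a\in(0,1)$ with $a\ell'(s)=\nu+\delta$, and let $x=c^{1-a}$. Tilt the law of $N_x$ by the weight $z_\alpha^{N_x}/H(x,z_\alpha)$. By Lemma 4(ii), for $t$ near zero the tilted moment generating function is $c^{a(\ell(s+t)-\ell(s))+o(1)}$. Chernoff's bound then shows that $N_x/\log c\to\nu+\delta$ in tilted probability. Undoing the tilt gives

$$P(N_x\ge n)\ge(1-o(1))\,H(x,z_\alpha)\,c^{-s(\nu+2\delta)}=c^{a-s(\nu+2\delta)+o(1)}.$$

Therefore

$$E[T_n]\ge E[D_{n-1}]\ge xP(N_x\ge n)\ge c^{1-s\nu-2s\delta+o(1)}.$$

Letting $\delta\to0$ proves (a). ∎

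### 5.9 Lemma 5: Front-Filling and Front-SRPT

**Lemma 5.** *Let $i\ge0$ be an integer and let $L=k(i+1)$. On any arrival sequence, run Front-Filling with threshold $y$ and front size $n+L$. Run Front-SRPT with front size $n$ on the virtual sizes. Then the $j$th departure of Front-Filling occurs at most $ky2^{-i}$ after the $(j+L)$th departure of Front-SRPT.*

*Proof.* All sizes in this proof are virtual. Define $e_l$ for SRPT and $f_l$ for Front-Filling as in Lemma 1.

Call the front *$l$-thin* if it has fewer than $l+k$ jobs, of which at most $l$ are large. If the front is not $l$-thin, then Front-Filling serves, at virtual rate 1, jobs other than the $l$ largest. So its $l$-trimmed work falls at rate 1. A front that is $l$-thin stays so until the next entry, and its $l$-trimmed work consists of fewer than $k$ jobs, each of size at most $y$.

*Step 1.* We claim that, for all integers $l,h\ge0$ with $l+kh+k\le n+L$,

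$$f_{l+kh}(m)\le e_l(m)+ky2^{-h}.\tag{14}$$

This is clear for $m=1$. We induct on $m$, and for each $m$ on $h$. Write $l'=l+kh$.

If the front is never $l'$-thin during $[\tau_m,\tau_{m+1})$, then $f_{l'}(m+1)=f_{l'}^+(m)$. The claim then follows from (1), (6) and the induction hypothesis.

Otherwise the front has a free place, so $\tau_{m+1}=A_{m+1}\le e_l(m+1)$. The claim follows if every job counted in the $l'$-trimmed work at that time has size at most $y2^{-h}$. This is always so when $h=0$. If some counted job is larger, then so are all of the $l'$ largest jobs. In that case,

$$f_{l'}(m+1)\le f_{l'-k}(m+1)-ky2^{-h}\le e_l(m+1)+ky2^{1-h}-ky2^{-h}.$$

This proves (14).

*Step 2.* Let $t$ be the time of Front-SRPT's $(j+L)$th departure. Let $m$ be the last job to enter its front before $t$, and put $l=m-j-L\in[0,n-1]$. At time $t$, only $l$ of the first $m$ jobs remain. So $t\ge e_l^+(m)$, as in Lemma 1. By (14) and (1),

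$$f^+_{m-j-k}(m)=f^+_{l+ki}(m)\le t+ky2^{-i}.$$

Now follow Front-Filling from the entry of job $m$. Let $M(s)$ be the number of jobs that have entered by time $s$. Let $U(s)$ be $s$ plus the front's trimmed work at level $M(s)-j-k$. Initially $U\le t+ky2^{-i}$, and by (1) it does not increase at entries.

While at most $j$ jobs have departed, the front has at least $M(s)-j$ jobs. It is then not thin at this level, so $U$ is constant between entries. Since $s\le U(s)$, the $j$th departure occurs by time $t+ky2^{-i}$. ∎

### 5.10 Proof of Theorem 4

Fix an integer $n_0>2/(\beta-1)$. Since $E[T_n]$ is nonincreasing in $n$, we may assume $n\ge n_0$.

Take $y=\epsilon^{-A}$ for a large constant $A$, and take $i=\lceil\log_2y\rceil$. Then $L=O(\log\frac1\epsilon)$. Primes denote single-server quantities under the virtual sizes. Since $E[S;S>y]\le Cy^{1-\beta}$, we have $\epsilon'\ge\epsilon/2$.

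By Lemma 5, the number of jobs under Front-Filling at time $t+k$ is at most the number under Front-SRPT at time $t$, plus $L$, plus the arrivals in $(t,t+k]$. Hence

$$E[T]\le E[T_n']+L/\lambda+k.$$

It remains to compare $T_n'$ with $T_n$. Couple the two stationary SRPT queues through their arrivals. Let $B$ be the event that a job larger than $y$ has arrived in the current busy period of the primed queue. Off $B$, the two queues have the same state.

The first such job in a busy period finds the same work as it would in the queue with all jobs larger than $y$ deleted. That queue has mean work at most $y/(2\epsilon)$. Given work $V$, the rest of a primed busy period has mean length $V/\epsilon'$. By PASTA and Little's law,

$$P(B)\le\frac\lambda{\epsilon'}\,E\Big[\frac y{2\epsilon}+\frac Sb\,;\,S>y\Big]\le C\epsilon^{-2}y^{1-\beta}.$$

Since $q'(x)\le C\epsilon^{-1}\min(1,x^{1-\beta})$, Lemma 3 gives

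$$\|N'\|_2\le C/\epsilon,\qquad\|D'_{n-1}\|_2\le\|D'_{n_0-1}\|_2\le C\epsilon^{-1-n_0/2}.$$

By the first equality in (3) and the Cauchy–Schwarz inequality,

$$E[T_n']\le E[T_n]+C\epsilon^{-1-n_0/2}\sqrt{P(B)}.$$

For $A$ large, the last term is $o(1)$. ∎

## 6 Comparison: Light and Heavy Tails

The table evaluates Theorems 2 and 3 for some common distributions. In the first three rows, a front of smaller order than the entry gives no first-order gain over FCFS, and a front larger by a factor $C\log\frac1\epsilon$ matches SRPT. In the last row, the entry is the sharp threshold for matching SRPT.

| Job sizes | Critical front size |
|---|---|
| Bounded, not deterministic | $\Theta(1/\epsilon)$ |
| Exponential | $\Theta\big(1/(\epsilon\log\frac1\epsilon)\big)$ |
| Pareto, $\alpha>2$ | $\Theta(\epsilon^{-(\alpha-2)/(\alpha-1)})$ |
| Pareto, $1<\alpha<2$ | $\kappa_\alpha\log\frac1\epsilon$ |

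For $\alpha=1.2$, $1.5$ and $1.8$, solving $\zeta'=\zeta$ gives $z_\alpha\approx4.77$, $1.87$ and $1.20$. On the exponential scale of Theorem 3(a), each added place in the front divides mean response time by this factor. For Pareto sizes, Corollary 1 shows that the optimal mean is finite exactly when $n>1/(\alpha-1)$.

For bounded known sizes, (3) gives the best load-independent constant in the lower bound of [1]:

$$E[T^{FCFS}]-E[T_n]=\int_0^{s_{\max}}F(x)\,E[\min(N_x,n-1)]\,dx\le(n-1)(s_{\max}-E[S]).$$

Equality is approached as $\rho\to1$. Indeed, for $x<s_{\max}$, facts (F1) and (F2) show that $N_x\ge(W-W_x)/s_{\max}\to\infty$ in probability.

Under the assumptions of Theorem 2, $n^*$ grows at least as a power of $1/\epsilon$. The logarithmic terms of Theorem 4 are then negligible, so every $k$-fillable system has the same optimal limiting curves for $\theta>0$.

Under the assumptions of Theorem 3, a front of size $O(\log\frac1\epsilon)$ gives a $k$-fillable system mean response time $O(\log\frac1\epsilon)$. This is the optimal order even without a skip limit. We have proved the sharp constant $\kappa_\alpha$ only for one server.

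## 7 Conclusion

With known sizes, the optimal single-server finite-skip queue is governed by unrestricted SRPT: a job waits for SRPT's work less its $n-1$ largest jobs. This identity gives an exact mean response time formula and shows how large a front is needed to escape the FCFS behavior found in [1]. For regularly varying sizes, that size is polynomial in $1/(1-\rho)$ when $\alpha>2$ and logarithmic when $1<\alpha<2$.

Three questions remain. One is whether $\kappa_\alpha$ is also the threshold on $k$ servers. Another is whether a logarithmic front suffices when infinite-variance sizes are unknown. The last concerns the tail of response time: Lemma 1 identifies every job's queueing time, but not its individual time in the front.

## Appendix A: Unknown Sizes

Call a policy *blind* if it observes only past arrival times, service and completions. Let $r=\sup_aE[S-a\mid S>a]$, which is $\mathrm{rem}_{\sup}(S)$ in the notation of [1].

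**Theorem 5.** *Suppose $r<\infty$, and let $\rho\to1$ with $nr/w\to\theta\in[0,\infty)$. Over blind single-server policies with front size $n$,*

$$\frac{\inf_\pi E[T^\pi]}{E[T^{FCFS}]}\to e^{-\theta}+(1-e^{-\theta})\frac{E[S]}r .$$

*Proof.* Given the policy's observations, the remaining sizes are independent. Their means are at most $r$, and their second moments are at most $2r^2$ [1, proof of Lemma 5]. Let $M$ be the conditional mean of the work $W^\pi$. Then, at any time,

$$E|W^\pi-M|\le r\sqrt{2E[N^\pi]}.$$

Define

$$\psi_r(x)=\min(x/r,n)+(x-nr)^+/E[S].$$

This function is increasing and has Lipschitz constant $1/E[S]$. By (F1), $E[\psi_r(W)]/(\lambda w)$ tends to the stated limit.

*Lower bound.* At most $n$ of the jobs present have received service, so $N^\pi\ge\psi_r(M)$. Also $W^\pi\ge W$. Hence

$$E[N^\pi]\ge E[\psi_r(W)]-C\sqrt{E[N^\pi]}.$$

Since $E[\psi_r(W)]$ is of order $w$, this proves the lower bound.

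*Upper bound.* If $r=E[S]$, use FCFS. Otherwise choose an age $a$ such that $r'=E[S-a\mid S>a]$ exceeds $E[S]$ and is close to $r$.

Serve the oldest unparked job. When a job reaches age $a$, park it if fewer than $n-1$ jobs are parked. When no unparked job remains, unpark one and run it to completion. This policy has front size $n$, and $W^\pi=W$.

Let $P$ and $U$ count the parked and unparked jobs. Then $M\ge r'P+E[S](U-1)^+$. It follows that $E[N^\pi]=O(w)$ and

$$N^\pi\le\psi_{r'}(M)+r/E[S]+U\,\mathbf 1\{P<n-1\}.$$

The count $P$ falls only when $U=0$. So every stretch with $U>0$ and $P<n-1$ begins with a single unparked job. During the stretch, each fresh job leaves the unparked set after $\min(S,a)$ units of service.

The area under $U$ is therefore at most that of an M/G/1 busy period with sizes $\min(S,a)$ and an exceptional first job of finite second moment. The load of that queue is bounded away from 1, so the expected area is $O(1)$. Stretches begin at rate at most $2\lambda$. Hence $E[U;P<n-1]=O(1)$, and

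$$E[N^\pi]\le E[\psi_{r'}(W)]+O(\sqrt w).$$

Let $\rho\to1$, and then let $r'\to r$. ∎
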